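# Rock-Paper-Scissors Decides Which Biases Can Be Exploited Without Observing Payoffs

Claude

*Autonomous unpublished manuscript*

## 1 MOTIVATION

People who try to anticipate a rival see patterns in the rival's past moves. Some expect a streak to continue, and others expect it to end. We ask when such an error can be turned into profit by a player who knows neither the game nor the error, and who never sees a payoff. We call such a player *blind*.

Feldman, Kalai and Tennenholtz [3] showed that a blind player can asymptotically break even in any symmetric zero-sum game. Blum and Dutz [2] showed how to win almost every round against several deterministic biased opponents, and they partially characterized the exploitable ones. Sriraman and Agrawal [6] introduced the *randomizing opponent*, who samples a guess of our next action from a biased belief and best responds to the guess. They identify this opponent's best responses when the bias can be steered repeatedly to a known peaked distribution. They leave general beliefs and mixtures of biases open, and they give no payoff guarantee in this model.

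Identifying the best responses does not by itself produce a profit.

**Example 1.1.** *Let the actions be $\mathbb Z_6$, where $x+1$ beats $x$ and a win pays $1$. The opponent guesses our previous action with probability $1/10$ and otherwise guesses uniformly. They answer the guess $x$ with $x+1$.*

*The obvious counter is to follow $a$ with $a+2$. Suppose that we start from an even action, that actions at distance two tie, and that each odd $x$ beats $x+3$. Then we earn $\frac1{10}-\frac9{10}\cdot\frac16=-\frac1{20}$ per round. If each even $x$ beats $x+3$ instead, the odd start loses. The opponent behaves identically in the two games. Splitting our time equally between the parities cancels all unknown entries and earns $1/10$.*

We solve the randomizing model for a broad class of unknown biases. We assume that the bias ignores the names of the actions and varies continuously with the history.

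1. **An optimal universal strategy (Theorem 3.1).** One blind strategy asymptotically earns the best payoff that could be guaranteed by a player who was told the opponent's entire strategy. No steering assumption is needed.
2. **A characterization (Theorem 3.4).** Suppose a bias with fading memory loses at rock-paper-scissors to a fully informed player. Then it loses to our blind strategy in *every* game in which each action is beaten. When memory fades at a summable rate, these are exactly the biases that are exploitable in every game.
3. **The size of the profit (Theorem 3.7).** With $n$ actions, a bias of strength $\epsilon$ towards our last action is worth $\Theta(\epsilon^3+\epsilon n^{-2/3})$ per round in the worst game. A bias of strength $\epsilon$ away from it is worth exactly $\epsilon$.

The closest other work assumes that we know our own payoffs. Freund et al. [4] learn to play known games against bounded adversaries. Ahmadi, Blum, Chakarov and Dutz [1] optimize against count-based opponents, including an unknown member of a known finite family.

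We borrow three ideas. Planning against a bounded memory is a maximum-mean-cycle problem [1]. The minimax theorem can be applied to unknown rewards, as in Syed and Schapire [7]. Equilibrium play is a safe default between attempts at exploitation [5].

## 2 PROBLEM SETUP

### 2.1 Common Framework

1. The action set is $A=\{1,\dots,n\}$ with $n\ge3$. We write $u$ for the uniform distribution and $e_a$ for the point mass at $a$.
2. A *game* is a skew-symmetric matrix $M\in[-1,1]^{n\times n}$ in which every action is beaten. We receive $M_{ab}$ when we play $a$ and the opponent simultaneously plays $b$.
3. The game has *margin* $\gamma>0$ if $\max_bM_{bx}\ge\gamma$ for all $x$. Games with payoffs in $\{-1,0,1\}$ have margin $1$.
4. Our history is the word $S_t=a_1\cdots a_t$. A *bias* $f$ maps each word $S$ to a belief $f(S)\in\Delta(A)$, with coordinates $f(x,S)$ and $f(\emptyset)=u$.
5. For each guess $x$, the opponent has a nonempty set $R(x)\subseteq\arg\max_bM_{bx}$ and plays a uniform element of it. This covers both deterministic and uniform tie-breaking. Put $G_{bx}=1/|R(x)|$ for $b\in R(x)$, and $G_{bx}=0$ otherwise.
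6. The opponent acts on a guess drawn from $f(S)$ with probability $\lambda\in(0,1]$, and otherwise plays a fixed mixed action $z$. Their action therefore has law
$$q(S)=\lambda Gf(S)+(1-\lambda)z.$$

The randomizing opponent of [6] has $\gamma=\lambda=1$. Our model also includes an opponent who plays a minimax strategy in most rounds.

An *equilibrium* is a distribution $p$ with $Mp\le0$. For a distribution $y$, write $\operatorname{ex}(y)=\max_a(My)_a$. Skew symmetry gives, for every equilibrium $p$,
$$y^\top My=0,\qquad \operatorname{ex}(y)\ge0,\qquad p^\top My\ge0.\tag{1}$$

### 2.2 Informed and Blind Players

An **informed player** knows $M$ and $q$. For a word $S$ of length $T$, put
$$U(M,q,S)=\sum_{t=1}^T\big(Mq(S_{t-1})\big)_{a_t},\qquad V_T(M)=\frac1T\max_{S\in A^T}U(M,q,S).$$
Any strategy has expected total payoff $\mathbb E\,U(M,q,S_T)$. So $V_T(M)$ is the best expected payoff per round, even among adaptive strategies.

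A **blind player** knows only $n$ and $\gamma$, and sees only the actions. The opponent behaves in the same way in every game of the polytope
$$K(G)=\{M:\ M_{bx}\ge\gamma\text{ and }M_{bx}\ge M_{ax}\text{ for all }a,x\in A,\ b\in R(x)\}.$$
We define the *blind value* as
$$v_T=\min_{M\in K(G)}V_T(M).$$

## 3 OPPONENT RANDOMIZES WITH AN UNKNOWN BIAS

### 3.1 Assumptions on the Bias

Call two words *$W$-close* if they end in the same $W$ letters and their empirical frequencies are within $1/W$ in $\ell_1$. We use three assumptions.

1. **Neutrality.** $f(\sigma x,\sigma S)=f(x,S)$ for every permutation $\sigma$ of $A$.
2. **Continuity.** $\eta(W)\to0$, where $\eta(W)$ is the supremum of $\|f(S)-f(S')\|_1$ over $W$-close words.
3. **Nontriviality.** $\limsup_{|S|\to\infty}\|f(S)-u\|_1>0$.

These hold for full-history frequencies, sliding windows, geometric discounting, and the gambler's fallacy $f(x,S)=\frac{1-\operatorname{freq}(x)}{n-1}$ of [6]. They also hold for any nontrivial mixture of such biases.

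Let $\omega(W)$ be the supremum of $\|f(S)-f(S')\|_1$ over all words that end in the same $W$ letters. The bias has *fading memory* if $\omega(W)\to0$, which implies continuity. In that case $f$ and $q$ extend by limits to left-infinite histories $h$. The bias has *memory $W$* if $\omega(W)=0$.

### 3.2 Attaining the Blind Value

**Theorem 3.1 (Universal Strategy).** *Fix $n$ and $\gamma$.*

*(a) There is a blind strategy, given the horizon $T$, with the following guarantee. Against every opponent with a neutral, continuous, nontrivial bias, its expected payoff per round is at least $v_T-o(1)$, uniformly over $M\in K(G)$.*

*(b) No blind strategy earns more than $v_T$ per round in expectation in every $M\in K(G)$, even if it is told $f,R,\lambda,z$. For $\gamma=1$ this remains true among games with payoffs in $\{-1,0,1\}$.*

*(c) If the bias in (a) has fading memory, then $V_T(M)$ converges uniformly in $M$ to a limit $V(M)$. A single blind strategy, with no horizon, has lower limiting average payoff at least $v=\min_{M\in K(G)}V(M)$ almost surely.*

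We observe only a combination of two unknowns, $G$ and $f$. To separate them, we replay a history under every relabeling of the actions and use the fact that no action beats itself (Lemma 6.1). The strategy is given in Section 6.1. For bounded memory there is also an explicit rate.

**Proposition 3.2 (Finite-Time Bound).** *Let $f$ be neutral with known memory $W\ge1$, and let $\beta=\lambda\max_{x\in A,\,w\in A^W}|f(x,w)-1/n|>0$. A blind strategy running in time $\operatorname{poly}(n^W,T)$ has expected total payoff at least*
$$vT-O\big(W^2n^{W+1}T^{2/3}\log T\big)$$
*whenever $T\ge(Cn^2/\beta)^3$. Here $C$ is an absolute constant.*

### 3.3 Which Biases Are Exploitable

It remains to decide when $v>0$. A nonuniform belief is not enough, because the actions that trigger it may cost more than it returns.

**Definition 3.3.** A neutral bias with fading memory is *balanced* if $f(1,h)=f(2,h)=f(3,h)$ for every left-infinite history $h$ with letters in $\{1,2,3\}$.

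To play rock-paper-scissors with $n$ actions, we pad it. Actions $1,2,3$ beat one another cyclically by $\gamma$. Every other action loses $1$ to each of these three and ties with the rest. We take $R(x)=\{1,2,3\}$ for $x>3$, and $\lambda=1$.

**Theorem 3.4 (Rock-Paper-Scissors Is Complete).** *Let $f$ be neutral with fading memory, and consider these statements.*

*(a) $f$ is not balanced.*

*(b) In padded rock-paper-scissors, an informed player using only actions $1,2,3$ has positive long-run average payoff.*

*(c) For every $\gamma$ and $\lambda$ there is $c>0$ such that the blind strategy of Theorem 3.1(c) almost surely has long-run average payoff at least $c$, in every game of margin $\gamma$ and for every $R$ and $z$.*

*(d) $V(M)>0$ for every game $M$ and every $R,\lambda,z$.*

*Then (a) $\Leftrightarrow$ (b) $\Rightarrow$ (c) $\Rightarrow$ (d). If $\sum_W\omega(W)<\infty$, all four are equivalent.*

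The proof starts from the fact that equilibrium actions let us explore at no cost.

**Lemma 3.5.** *Let $f$ have fading memory and let $p$ be an equilibrium. If $q(h)$ is not an equilibrium for some left-infinite $h$ over $\operatorname{supp}p$, then $V(M)>0$. If $f$ has memory $W$, then*
$$V(M)\ge\frac{\mathbb E_{w\sim p^{\otimes W}}\operatorname{ex}(q(w))}{W+1}.$$

*Proof.* Repeat the following block: play $W$ independent samples from $p$, then best respond once to the opponent's current mixed action. By (1), every round has nonnegative expected payoff. Counting only the last round of each block gives the second claim.

For the first claim, choose $W$ with $\omega(W)\le\operatorname{ex}(q(h))/2$. With a fixed positive probability, the samples spell the last $W$ letters of $h$. The best response then earns at least $\operatorname{ex}(q(h))/2>0$. □

*Proof of Theorem 3.4.* **(a) $\Rightarrow$ (d).** Suppose that $V(M)\le0$. Let $E$ be the union of the supports of all equilibria. By averaging, some equilibrium $p$ has support $E$. Any equilibrium $y$ satisfies $My\le0$ and $p^\top My\ge0$, so $My$ vanishes on $E$. Lemma 3.5 therefore gives, for every left-infinite $h$ over $E$,
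$$\operatorname{supp}q(h)\subseteq E\qquad\text{and}\qquad(Mq(h))_a=0\ \text{ for all }a\in E.\tag{2}$$

We claim that there are a history $h$ over $E$ and actions $x,y\in E$ with $f(x,h)\ne f(y,h)$.

- If $|E|\ge3$, this follows from (a) and neutrality.
- The case $|E|=1$ is impossible, since every action is beaten.
- If $E=\{x,y\}$, then $(Mp)_x=0$ gives $M_{xy}=0$, so $R(x)$ is disjoint from $E$. Let $h$ be the constant history $x$. By neutrality, $f(\cdot,h)$ is constant outside $x$. So $f(x,h)=f(y,h)$ would imply $f(h)=u$. Then $q(h)$ would put mass on $R(x)$, contrary to (2).

Now take any distinct $a,b\in E$. Choose a permutation $\sigma$ that preserves $E$ and has $\sigma x=a$ and $\sigma y=b$. Let $\tau$ transpose $a$ and $b$. Neutrality gives
$$q(\sigma h)-q(\tau\sigma h)=\lambda\big(f(x,h)-f(y,h)\big)\,G(e_a-e_b).$$
Both histories are over $E$. Put $N=MG$. Multiplying by $M$ and reading coordinate $a$, we obtain $N_{aa}=N_{ab}$ from (2).

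Every action in $R(a)$ beats $a$, so $N_{aa}<0$. Hence all entries of $N$ on $E\times E$ are negative. For $b\in E$ this gives $p^\top M(Ge_b)<0$, which contradicts (1).

**(a) $\Rightarrow$ (c).** Fix $\gamma$ and $\lambda$. There are finitely many matrices $G$. For each one, $V$ is Lipschitz in $(M,z)$ on the compact set $K(G)\times\Delta(A)$, and we have just shown that it is positive there. It is therefore bounded below by some $c>0$. An unbalanced bias is nontrivial, so Theorem 3.1(c) applies.

**(c) $\Rightarrow$ (d).** An informed player can run the blind strategy.

**(a) $\Leftrightarrow$ (b).** In the padded game, $q(S)$ is supported on $\{1,2,3\}$. Such a distribution is an equilibrium exactly when it is uniform on these actions. For $q(S)$, this happens exactly when $f(1,S)=f(2,S)=f(3,S)$.

If $f$ is unbalanced, the strategy of Lemma 3.5 profits. It uses only these three actions, since all others pay $-1$. If $f$ is balanced, a player using only these actions earns at most $\gamma\omega(t)\to0$ in round $t+1$.

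**(d) $\Rightarrow$ (a) under summability.** Suppose that $f$ is balanced. Use the padded game with $\gamma=1/(1+\sum_{j\ge0}\omega(j))$. Consider a maximal run of our actions in $\{1,2,3\}$. After $j$ actions of the run, the history shares its last $j$ letters with a left-infinite history over $\{1,2,3\}$. The next action of the run therefore contributes at most $\gamma\omega(j)$ to $U$.

Each run thus contributes less than $1$. Every run except possibly the last is followed by an action that pays $-1$. So $U\le1$ for every word, and $V(M)\le0$. □

### 3.4 How Much a Bias Is Worth

The constant in Theorem 3.4 comes from compactness. It is polynomially large for any linear combination of hot-hand and gambler's-fallacy effects, including the sliding window of [6].

**Proposition 3.6 (Linear Biases).** *If $f(S_t)=u+\sum_{k=1}^W\theta_k(e_{a_{t+1-k}}-u)$ for $t\ge W$, then*
$$v\ge\frac{\lambda\gamma^2\max_k|\theta_k|}{8n(W+1)}.$$

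For memory one we can find the exact order. The neutral biases with memory one are
$$f_\epsilon(S_t)=(1-\epsilon)u+\epsilon e_{a_t},\qquad-\tfrac1{n-1}\le\epsilon\le1.$$
Take the original model of [6], with $\gamma=\lambda=1$ and a single best response $R(x)=\{g(x)\}$. Let $v^*(n,\epsilon)$ be the smallest blind value of $f_\epsilon$ over all $g$ with $K(G)\neq\emptyset$.

**Theorem 3.7 (Worst-Case Profit).** *If $\epsilon<0$, then $v^*(n,\epsilon)=|\epsilon|$. If $\epsilon>0$, then, with absolute constants,*
$$v^*(n,\epsilon)=\Theta\big(\epsilon^3+\epsilon\,n^{-2/3}\big).$$
*For the full-history gambler's fallacy of [6], the smallest value of $v_T$ is $\frac{1-1/T}{n-1}$.*

For $0<\epsilon<1$ the belief $f_\epsilon$ is peaked in the sense of [6]. Its degree of bias, the ratio of the peak to each other probability, is $b(n)=1+n\epsilon/(1-\epsilon)$. In these terms the theorem reads as follows.

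| Degree of bias $b(n)$ | Optimal guaranteed profit per round |
|---|---|
| $1+\Theta(n^{-k})$, $k>0$ | $\Theta(n^{-k-5/3})$ |
| Constant greater than $1$ | $\Theta(n^{-5/3})$ |
| $n^k$, $0<k\le2/3$ | $\Theta(n^{k-5/3})$ |
| $n^k$, $2/3\le k\le1$ | $\Theta(n^{3k-3})$ |
| At least $n$ | $\Theta(1)$ |

## 4 OPPONENT BEST RESPONDS TO THE WHOLE BELIEF

The second opponent in [6] plays an action in $\arg\max_b(Mf(S))_b$. Handling the gambler's fallacy for this opponent is posed there as an open challenge. No general method exists, and Theorem 3.4 fails for this opponent in two ways.

**Proposition 4.1.** *Consider an opponent who best responds to the whole belief.*

*(a) Suppose that $f(x,S)<1/3$ for all $x$ and $S$, as holds for the gambler's fallacy when $n\ge5$. There are two games in which an informed player wins every round, but no blind strategy has positive expected payoff in both, even if it knows $f$.*

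*(b) For $n=3$, no blind strategy has positive expected payoff against both $f_{1/2}$ and $f_{-1/2}$ in every game of margin $1$.*

## 5 DISCUSSION

### 5.1 The Role of the Assumptions

Neutrality cannot be dropped from Theorem 3.1. In rock-paper-scissors, $G$ is a permutation matrix and the reversed game has response matrix $G^{-1}$. So the bias $f_1$ in the first game and the bias $G^2f_1$ in the second produce identical play and opposite payoffs. Each has blind value $1$.

Fading memory cannot be dropped from Theorem 3.4. Let $f(S)$ be the full empirical frequency, which is as unbalanced as possible on a constant history. Take the game on $\mathbb Z_4$ in which $x+1$ beats $x$ by $1$ and opposite actions tie, with $\lambda=1$. Let $n_a$ be our action counts at time $t$, and put $D_t=(n_0-n_2)^2+(n_1-n_3)^2$. Playing $a$ next earns
$$\frac{n_{a+2}-n_a}{t}=\frac{1+D_t-D_{t+1}}{2t}.$$
Summation by parts bounds the total payoff by $1+\frac12\ln T$.

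### 5.2 Limitations and Open Directions

1. The $o(1)$ term in Theorem 3.1 depends on the opponent, and the general strategy is not efficient. Proposition 3.2 is polynomial only for fixed memory.
2. For real payoffs, the strategy needs a lower bound on the margin. The implication (d) $\Rightarrow$ (a) of Theorem 3.4 also uses real payoffs. Among games with payoffs in $\{-1,0,1\}$, we prove only that being unbalanced is sufficient.
3. We do not treat opponents who change their bias adversarially over time. For full-history biases we determine the blind value, but we have no simple test for its positivity.

## 6 APPENDIX

### 6.1 Algorithm from Section 3.2

For a word $w$ and an action $x$, let $Q^{w,x}$ be the matrix whose column $a$ is the average of $q(\sigma w)$ over all permutations with $\sigma x=a$.

**Lemma 6.1 (Separating the Game from the Bias).** *Let $f$ be neutral, let $Q=Q^{w,x}$, and let $\theta=\frac{nf(x,w)-1}{n-1}$. Then*
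$$Q_{ba}-Q_{bb}=\lambda\theta\,G_{ba}\qquad\text{and}\qquad1-\operatorname{tr}Q=\lambda\theta.$$

*Proof.* The average of $f(\sigma w)$ over $\sigma x=a$ has mass $f(x,w)$ at $a$ and is constant elsewhere. So it equals $\theta e_a+(1-\theta)u$. Hence $Q_{ba}=\lambda\theta G_{ba}+r_b$, where $r_b$ does not depend on $a$. Since $G_{bb}=0$, we have $r_b=Q_{bb}$. Summing the first identity over $b$ gives the second. □

For each $W$, fix a finite set $\mathcal N_W$ of words of length at least $W$, closed under relabeling, such that every word $S$ of length at least $W$ is $W$-close to some $[S]\in\mathcal N_W$. Such a set exists because there are finitely many suffixes and the simplex is totally bounded. We take $[w]=w$ for $w\in\mathcal N_W$.

**Algorithm 1 (horizon $T$).**

1. **Probe.** For each $w\in\mathcal N_W$, repeat the following $m_W$ times. Play one or more copies of $w$, until the history is $W$-close to $w$. Then play action $1$ and record the opponent's action in that round. Let $\hat q(w)$ be the empirical distribution of the records. Put $\hat q(S)=\hat q([S])$ if $|S|\ge W$, and $\hat q(S)=u$ otherwise.
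2. **Identify.** Form the matrices $\hat Q^{w,x}$ from $\hat q$, for $w\in\mathcal N_W$ and $x\in A$. Choose one that maximizes $|1-\operatorname{tr}\hat Q|$, and set
$$\hat R(a)=\Big\{b:\ \frac{\hat Q_{ba}-\hat Q_{bb}}{1-\operatorname{tr}\hat Q}>\frac1{2n}\Big\}.$$
Let $\hat G$ be the response matrix of $\hat R$.
3. **Commit.** Find a distribution on $A^T$ that maximizes $\min_{M\in K(\hat G)}\mathbb E\,U(M,\hat q,S)$. Draw $S$ from it, and play the letters of $S$ until time runs out.

Step 1 plays a fixed word $P_W$, so its records are independent. By Hoeffding's inequality we can choose $m_W$, depending only on $n$ and $W$, so that with probability at least $1-1/W$ every $\hat q(w)$ is within $1/W$ of its mean in $\ell_1$.

We use the largest $W$ with $W|P_W|\le\sqrt T$, so $W\to\infty$ as $T\to\infty$. If any step is undefined, we play arbitrarily.

### 6.2 Proofs from Section 3.2

#### 6.2.1 Proof of Theorem 3.1

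*Proof.* **(a)** Work on the event of probability at least $1-1/W$ described above. Its complement costs $o(1)$ per round. With $\zeta=2\eta(W)+1/W$, we have
$$\|\hat q(S)-q(S)\|_1\le\zeta\qquad\text{whenever }|S|\ge W.\tag{3}$$

By nontriviality, there is $\beta>0$ such that $\lambda\max_x|f(x,S)-1/n|\ge\beta$ for arbitrarily long words $S$. So some pair $(w,x)$ with $w\in\mathcal N_W$ has $|\lambda\theta|\ge\beta-\eta(W)$. Each trace is estimated to within $n\zeta$. For large $T$, the pair selected in Step 2 therefore has $|\lambda\theta|\ge\beta/2$.

By Lemma 6.1, the ratio in Step 2 is then within $O(n\zeta/\beta)$ of $G_{ba}$. Every entry of $G$ is either $0$ or at least $1/n$. Hence $\hat G=G$ for large $T$.

By (3), all games $M$ and words $S\in A^T$ satisfy
$$|U(M,\hat q,S)-U(M,q,S)|\le2W+\zeta T.$$
The function $U$ is linear in $M$, and $K(G)$ is convex and compact. The minimax theorem gives
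$$\max_{\mu\in\Delta(A^T)}\ \min_{M\in K(G)}\mathbb E_{S\sim\mu}U(M,q,S)=\min_{M\in K(G)}\max_SU(M,q,S)=Tv_T.$$
So the distribution in Step 3 has $\mathbb E\,U(M,q,S)\ge Tv_T-4W-2\zeta T$ for every $M\in K(G)$.

The actual history in Step 3 is $P_WS_t$. For $t\ge2\sqrt T\ge2W|P_W|$, this word is $W$-close to $S_t$. The probing rounds, the truncation of $S$ and the presence of the prefix therefore change the total by at most $O(\sqrt T)+\eta(W)T$. All the errors are $o(T)$.

**(b)** In a game that minimizes $V_T$ over $K(G)$, no strategy earns more than $v_T$. For a fixed blind strategy, the law of play is the same for all $M\in K(G)$. Its expected payoff is therefore linear in $M$ and is minimized at a vertex. When $\gamma=1$, the polytope $K(G)$ is a box whose vertices have off-diagonal entries $\pm1$.

**(c)** Cut a word into blocks of length $L$. The payoff of a block differs from its payoff after the empty history by at most $\sum_{j<L}\omega(j)$. Hence
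$$|V_T(M)-V_L(M)|\le\frac1L\sum_{j<L}\omega(j)+\frac{2L}T.$$
So $V_T$ is uniformly Cauchy, and $v_T\to v$.

Now run Algorithm 1 afresh with horizons $j=1,2,3,\dots$, each time ignoring earlier play. Every pair of histories compared in (a) shares its last $W$ letters. The estimates of (a) therefore hold with $\omega$ in place of $\eta$, whatever preceded the run.

Thus run $j$ has conditional expected payoff at least $j(v-o(1))$. By Azuma's inequality and the Borel–Cantelli lemma, the first $J$ runs almost surely deviate from the sum of their conditional expectations by $o(J^2)$. They last $\Theta(J^2)$ rounds, and an unfinished run contributes $O(J)$. □

#### 6.2.2 Proof of Proposition 3.2

*Proof.* Let $\zeta=T^{-1/3}$. Play each $w\in A^W$ followed by one recording round, and repeat this $m$ times. We have
$$\Pr\big(\|\hat q(w)-q(w)\|_1>\zeta\big)\le2^ne^{-m\zeta^2/2}.$$
So $m=O(\zeta^{-2}(n+W\log n+\log T))$ makes all estimates accurate with probability at least $1-1/T$. This takes $O(W^2n^{W+1}T^{2/3}\log T)$ rounds. If that exceeds $T$, the claim is trivial. Since $\zeta\le\beta/(Cn^2)$, Step 2 recovers $G$ as before.

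Let $\Pi$ be the polytope of distributions on $A^{W+1}$ whose first $W$ letters and last $W$ letters have the same law. These are the unit circulations of the graph whose vertices are memory states. The value $V(M)$ is the maximum mean weight of a cycle in this graph, so
$$V(M)=\max_{\pi\in\Pi}\sum_{w,a}\pi(w,a)\,(Mq(w))_a.$$
By the minimax theorem, $v$ is the maximum over $\Pi$ of the minimum of this sum over $K(G)$. Dualizing the inner minimum gives a linear program of size $\operatorname{poly}(n^W)$.

Solve the program with $\hat q$ in place of $q$, and play the stationary order-$W$ Markov chain of the solution. After its first $W$ rounds, the chain earns at least $v-2\zeta$ per round in expectation. □

### 6.3 Proofs from Section 3.4

#### 6.3.1 Proof of Proposition 3.6

*Proof.* Fix $M\in K(G)$ and an equilibrium $p$, and put $N=MG$. By (1), every distribution $y$ satisfies $\sum_ap_a|(My)_a|\le2\operatorname{ex}(y)$.

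Draw $w\sim p^{\otimes W}$ and resample its letter at lag $k$, changing it from $b$ to $b'$. This changes $Mq(w)$ by $\lambda\theta_kN(e_{b'}-e_b)$. Put $r_a=|(Np)_a-N_{aa}|\le2$. Then
$$4\,\mathbb E\operatorname{ex}(q(w))\ \ge\ \lambda|\theta_k|\,\mathbb E_{a,b,b'\sim p}|N_{ab}-N_{ab'}|\ \ge\ \lambda|\theta_k|\sum_ap_a^2r_a,$$
where the last step keeps only the terms with $b=a$.

Also, $\sum_ap_ar_a\ge p^\top Np-\sum_ap_aN_{aa}\ge\gamma$. Cauchy–Schwarz gives $\gamma^2\le2n\sum_ap_a^2r_a$. Lemma 3.5 completes the proof. □

#### 6.3.2 Proof of Theorem 3.7: Negative Bias

*Proof.* Let $\epsilon<0$. Draw $a\sim Gu$ once and play it forever. The first round has expected payoff $0$. Each later round has expected payoff
$$(1-\epsilon)(Gu)^\top MGu+\epsilon\,\mathbb E M_{a,g(a)}=|\epsilon|.$$

Conversely, consider the *cycle game* on $\mathbb Z_n$, in which $g(x)=x+1$ beats $x$ by $1$ and all other pairs tie. Here $MGu=0$. So the first round pays $0$ and no later round pays more than $|\epsilon|$ in expectation, whatever the sign of $\epsilon$.

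The gambler's fallacy equals $(1-\epsilon)u+\epsilon\operatorname{freq}$ with $\epsilon=-1/(n-1)$. Both arguments apply to it unchanged. □

#### 6.3.3 Proof of Theorem 3.7: Lower Bound for Positive Bias

*Proof.* Fix $M\in K(G)$, so that $M_{g(x),x}=1$ for all $x$. Put $\delta=V(M)\ge0$. It suffices to bound $\delta$ from below, so we may use informed strategies.

**The term $\epsilon^3$.** Let $p$ be an equilibrium. Put $q_0=(1-\epsilon)Gu$, and for $j=1,2$ put $y_j=G^jp$ and $q_j=q_0+\epsilon y_j$. From $0=q_j^\top Mq_j\le\operatorname{ex}(q_j)+\epsilon y_j^\top Mq_j$, we get
$$y_j^\top Mq_0=y_j^\top Mq_j\ge-\operatorname{ex}(q_j)/\epsilon.\tag{4}$$

We consider three blocks, each of which can be repeated forever. Each begins with $b\sim p$, which has nonnegative expected payoff by (1).

- Follow $b$ with a best response to $q_1$. This gives $\operatorname{ex}(q_1)\le2\delta$.
- Follow $b$ with an independent sample from $y_1$, and then with a best response to $q_2$. This gives $y_1^\top Mq_1+\operatorname{ex}(q_2)\le3\delta$. By (4), $\operatorname{ex}(q_2)\le5\delta/\epsilon$.
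- Follow $b$ with $g(g(b))$. This gives $y_2^\top Mq_0+\epsilon\le2\delta$.

Applying (4) once more, $\epsilon\le2\delta+5\delta/\epsilon^2$. Hence $\delta\ge\epsilon^3/7$.

**The term $\epsilon n^{-2/3}$.** Put $\kappa=n^{-2/3}$. We may assume that $\delta\le\epsilon$. By the cubic bound, we may also assume that $\epsilon\le\sqrt\kappa/96$.

Let $\nu$ be the distribution solving $\nu=(1-\epsilon)Gu+\epsilon G\nu$, and put $\rho=G\nu$. Playing $a$ forever earns at least $(M\nu)_a-2\epsilon$ per round. Together with $\nu^\top M\nu=0$, this gives
$$\operatorname{ex}(\nu)\le3\epsilon\le\frac{\sqrt\kappa}{32},\qquad\sum_a\nu_a|(M\nu)_a|\le\frac{\sqrt\kappa}{16}.\tag{5}$$

Suppose that a matrix $Z$ has zero row and column sums and satisfies $Z\ge-2\nu\rho^\top$ entrywise. Then $\pi=\nu\rho^\top+Z/2$ is a coupling of $\nu$ and $\rho$. Start with $a_1\sim\nu$. Given $c=g(a_t)$, draw $a_{t+1}$ from $\pi(\cdot,c)/\rho_c$. Each pair $(a_{t+1},g(a_t))$ then has law $\pi$, so
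$$\delta\ge(1-\epsilon)\nu^\top MGu+\epsilon\langle\pi,M\rangle=\frac\epsilon2\langle Z,M\rangle.\tag{6}$$
Let $H=\{c:\rho_c>\kappa\}$ and $m=\rho(H)$. We construct $Z$ in two cases.

*Case 1: $m\le3/4$.* Put $\ell_c=\min(\rho_c,\frac1{2n})$, $\tau=\sum_c\ell_c$ and $\mu=G\ell$. For $c\notin H$ we have $\ell_c\ge\rho_c\sqrt\kappa/2$, so $\tau\ge\sqrt\kappa/8$.

Every $c$ with $\rho_c>0$ lies in the image of $g$, so $\nu_c\ge\frac1{2n}$. Thus $\ell\le\nu$. It follows that $\mu\le G\nu=\rho$. We also have $\mu\le Gu/2\le\nu$. Take
$$Z=\tau\sum_c\ell_c\,e_{g(c)}e_c^\top-\mu\mu^\top+\tau\nu(\mu-\ell)^\top.$$
Its row and column sums vanish. Each of the subtracted matrices $\mu\mu^\top$ and $\tau\nu\ell^\top$ is at most $\nu\rho^\top$. Since $|\mu-\ell|\le\nu$ entrywise, (5) gives
$$\langle Z,M\rangle=\tau^2+\tau\nu^\top M(\mu-\ell)\ge\tau^2-\frac{\tau\sqrt\kappa}{16}\ge\frac\kappa{128}.$$

*Case 2: $m>3/4$.* Let $\nu^c$ be the restriction of $\nu$ to $g^{-1}(c)$, which has mass $\rho_c$. Take
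$$Z=-\kappa\sum_{c\in H}(\nu^c-\rho_c\nu)(e_c-\rho)^\top.$$
Its row and column sums vanish. Each of the subtracted matrices $\kappa\sum_{c\in H}\nu^ce_c^\top$ and $\kappa m\nu\rho^\top$ is at most $\nu\rho^\top$. We have
$$(\nu^c)^\top Me_c=-\rho_c,\qquad\sum_{c\in H}(\nu^c)^\top M\rho\ge\nu^\top M\rho-(1-m),\qquad\nu^\top Me_c\ge-\operatorname{ex}(\nu).$$
Expanding $Z$ therefore gives
$$\frac{\langle Z,M\rangle}\kappa\ge m-(1-m)+(1-m)\nu^\top M\rho-m\operatorname{ex}(\nu)\ge2m-1-\operatorname{ex}(\nu)\ge\frac14.$$

In both cases, (6) gives $\delta\ge\epsilon\kappa/256$. □

#### 6.3.4 Proof of Theorem 3.7: Upper Bound for Positive Bias

*Proof.* The cycle game gives $v^*\le\epsilon$, which suffices if $\epsilon>1/8$ or $n$ is bounded. So assume that $\epsilon\le1/8$, and that $k=\lfloor n^{2/3}\rfloor$ satisfies $k\ge8$ and $(3k+3)/n\le1/8$.

**The responses.** Partition $A$ into $B,C,D,X$ with $|B|=|C|=k$ and $|D|=3$. Let $g$ act as follows.

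- It sends $\lfloor|X|/k\rfloor$ elements of $X$ to each element of $B$.
- It sends the remaining elements of $X$, and all of $C$, to one element of $D$.
- It maps $B$ bijectively onto $C$, and it permutes $D$ cyclically.

Let $u_B,u_C$ be uniform on $B,C$, and put $H=C\cup D$. Write
$$\bar q=(1-\epsilon)Gu+\epsilon u_C=(1-s)u_B+y.$$
Here $y\ge0$ is supported on $H$, is constant on $C$, and has mass $s\le\epsilon+(3k+3)/n\le1/4$. Put $\xi=6\epsilon s\le s$.

**The game.** Every action outside $X$ beats every action in $X$ by $1$. All pairs inside $X$, inside $B$ or inside $C$ tie. Every action in $D$ beats every action in $C$ by $1$, and $g(d)$ beats $d$ by $1$ for $d\in D$.

It remains to define the entries between $H$ and $B$. For $a\in H$, the entries already defined determine
$$r_a=-\frac{(My)_a+\xi}{1-s},\qquad|r_a|\le3s\le\frac34.$$
All $c\in C$ have the same value $r_C$. For $b\in B$, $c\in C$ and $d\in D$, set
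$$M_{db}=r_d,\qquad M_{cb}=\begin{cases}1&\text{if }c=g(b),\\[2pt] \dfrac{kr_C-1}{k-1}&\text{otherwise.}\end{cases}$$
These entries lie in $[-1,1]$ because $k\ge8$. Extending by skew symmetry gives $M\in K(G)$.

**The value.** For $a\in H$ we have $(Mu_B)_a=r_a$, so $(M\bar q)_a=-\xi$. The quantity $(M\bar q)_b$ is the same for all $b\in B$. Since $\bar q^\top M\bar q=0$, it equals $s\xi/(1-s)$.

The opponent never plays in $X$, so our actions in $X$ pay $-1$. If our previous action was $x$, an action $a\notin X$ pays $(M\bar q)_a$ plus the correction $\epsilon\big(M_{a,g(x)}-(Mu_C)_a\big)$. The correction has the following upper bounds.

| | $a\in B$ | $a\in H$ |
|---|---|---|
| $x\in B$ | $2\epsilon/(k-1)$ | $0$ |
| $x\in H$ | $\epsilon(r_C-r_{g(x)})\le\xi$ | $0$ |
| $x\in X$ | $2\epsilon$ | $2\epsilon$ |

Define a potential $\phi$ equal to $0$ on $B$, to $\xi$ on $H$, and to $2\epsilon$ on $X$. In every case, playing $a$ after $x$ pays at most
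$$\frac{s\xi}{1-s}+\frac{2\epsilon}{k-1}+\phi(x)-\phi(a).$$
The potential telescopes along any word. Since $s=O(\epsilon+n^{-1/3})$, we conclude that
$$V(M)=O(\epsilon s^2+\epsilon/k)=O(\epsilon^3+\epsilon n^{-2/3}).\qquad\square$$

### 6.4 Proof of Proposition 4.1

*Proof.* **(a)** For each $c\in\{2,3\}$, define a game with wins worth $1$. Action $1$ beats every other action except $c$. Action $c$ beats $1$ and loses to all remaining actions. All other pairs tie.

Against a belief $p$, put $r=1-p_1-p_c$. Action $1$ scores $r-p_c$, action $c$ scores $p_1-r$, and every other action scores $p_c-p_1$. When $p_1,p_c<1/3$, action $1$ is the unique best response. The opponent therefore plays $1$ forever in both games.

An informed player wins every round by playing $c$. A blind player behaves identically in the two games. Averaged over the two games, every action pays at most $0$ against action $1$.

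**(b)** Let $M$ be rock-paper-scissors. Since $Mu=0$, we have $Mf_{1/2}(S)=(-M)f_{-1/2}(S)$ for every $S$. With a common tie-breaking rule, the bias $f_{1/2}$ in $M$ and the bias $f_{-1/2}$ in $-M$ produce the same play. The two expected payoffs of any blind strategy therefore sum to zero. □
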